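\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=25mm, right=25mm, top=30mm, bottom=30mm]{geometry}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{rem}[theo]{Remark}
\newtheorem{prob}[theo]{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Alg}{\mathcal{A}}
\newcommand{\Cl}{\mathcal{I}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\MG}{\textup{\textsc{MaxGap}}}
\newcommand{\MC}{\textup{\textsc{MinCount}}}
\newcommand{\PR}{\textup{\textsc{Prune}}}
\newenvironment{algorithme}
{\par\medskip\noindent{\bf Algorithm.}\ttfamily\\}{\par\medskip}

\title{Optimal estimation of cardinality from the longest gaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
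We study one-pass estimation of the number $\theta$ of distinct words in a sequence, given an ideal hash function. The usual algorithms based on $M$ order statistics have two properties: a repeated word leaves their memory unchanged, and the hashed values that can change it form at most $M$ intervals. Their variance is about $\theta^2/M$ with the estimator of Chassaing and Gerin, and about $\theta^2/(2M)$ with that of Cohen and Ting. We prove two optimality results in which the algorithm is optimized together with the estimator.

First, we find the best algorithm with these two properties. It retains the $M$ longest gaps available instead of the $M$ smallest values. For every $M$ and $\theta$, any algorithm of the class can be simulated exactly from its history. It is unbiased, with variance at most $(1+\mathcal{O}(M^{-1/2}))\,\theta^2/(8M)$. Conversely, within the class, a quadratic error at most $v\theta^2$ for all $\theta$ forces $v\geq 1/(8M+4)$.

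Second, we drop both properties, and let the algorithm see each hashed value only through an adaptively chosen label of $s$ bits. The best worst-case relative quadratic error, with unlimited memory, is then equivalent to $2^{-s-1}$ as $s\to\infty$.
\end{abstract}

\section{Introduction}

Words $y_1,\dots,y_n$, taken from an infinite set, are presented one at a time, and we want to know how many different words occur. Call this number $\theta$. A dictionary gives the exact answer, but its size grows with $\theta$. A router or a database engine can afford only a small table, and a few comparisons per word.

We use the standard idealization of hashing. Each word $y$ is replaced by a number $h(y)\in(0,1)$, and the numbers attached to different words are independent and uniform. An \emph{algorithm} has a state $\sigma$, which becomes $\Phi(\sigma,x)$ when the hashed value $x$ is read, and it returns a function of its final state. The initial state may be random, independently of $h$. All maps are measurable. The \emph{free set} of a state is
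\[
W(\sigma)=\{x\in(0,1):\ \Phi(\sigma,x)\neq\sigma\}.
\]
A value that falls in the current free set is \emph{admitted}. The \emph{history} of the algorithm is the list of the values it has admitted, in their order of arrival.

\begin{defi}
An algorithm is \emph{insensitive to repetitions} if a value that has been read never belongs to a later free set. The class $\Cl_M$ consists of the algorithms that are insensitive to repetitions and whose free set is always a union of at most $M$ intervals.
\end{defi}

Thus an algorithm of $\Cl_M$ checks each hashed value against a table of $M$ ranges, and drops it if there is no match. There is no limit on the computation or the memory spent on the admitted values, and the result may depend on their order.

\begin{prob}\label{Prob}
Which algorithm of $\Cl_M$ gives the best estimation of $\theta$, and what is its quadratic error?
\end{prob}

\subsection{Approximate counting}

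Probabilistic counting goes back to Morris \cite{Mo} and, for distinct elements, to Flajolet and Martin \cite{FM}. Giroire's algorithm \MC\ \cite{Gi} cuts $(0,1)$ into $m$ equal parts and stores the $k$ smallest hashed values of each part. Its free set consists of the gaps lying to the left of the stored values, so it belongs to $\Cl_M$ with $M=km$. HyperLogLog \cite{FFGM} with $M$ registers also belongs to $\Cl_M$.

Chassaing and Gerin \cite{CG} applied estimation theory to the final state of \MC. They found the best unbiased estimator in the limit $\theta\to\infty$, with variance $\theta^2/(M-2)$. They also read the Cram\'er--Rao bound $\theta^2/M$ as a statistical counterpart of the space lower bound of Indyk and Woodruff \cite{IW}. Their analysis takes the stored statistics as given, and leaves aside the precision $s$ of the hashed values.

Cohen \cite{Co} and Ting \cite{Ti} later halved this variance with one more counter. Whenever a value is admitted, the counter is increased by the inverse of the length of the free set. We call its final value the \emph{martingale estimator}. For the $M$ smallest values its variance is about $\theta^2/(2M)$, and Cohen showed that the history of that algorithm allows nothing essentially better. The description of an algorithm by its free set is Ting's area-cutting process, or the dartboard model of Pettie and Wang \cite{PW}. For memory counted in bits, optimal constants are obtained in \cite{PW,PWY} for the ``linearizable'' sketches, whose free sets do not depend on the order of the words. We count intervals or stored numbers, as in \cite{CG}, and do not improve those constants.

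\subsection{The \MG\ algorithm}

The martingale estimator is accurate when the free set is long. The gaps to the left of the smallest values are typical gaps, of mean length about $1/\theta$. One can hope to do better by choosing which gaps to keep. The algorithm \MG\ makes this choice greedily.

\begin{algorithme}
Set List $=\{(0,1)\}$ and $\hat\xi=0$.\\
For j=1 to n\\
\hspace*{5mm}If $x=h(y_j)$ lies in an interval $(a,b)$ of List, then\\
\hspace*{10mm}add $1/($total length of List$)$ to $\hat\xi$;\\
\hspace*{10mm}replace $(a,b)$ by $(a,x)$ and $(x,b)$;\\
\hspace*{10mm}if List has $M+1$ intervals, delete the shortest one.\\
next j\\
Return $\hat\xi$.
\end{algorithme}

Ties are broken by any fixed rule. This algorithm belongs to $\Cl_M$, and with balanced trees it uses $\mathcal{O}(\log M)$ operations per word. Theorem \ref{Th:Main} shows that it solves Problem \ref{Prob} in two senses.
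\begin{enumerate}
\item For every $M$, the output of any algorithm of $\Cl_M$ can be reproduced in law from the history of \MG, by a procedure that does not depend on $\theta$. This is optimality in the sense of Blackwell \cite{Bl}: it holds for all loss functions at once.
\item For every $\theta$, the estimator $\hat\xi$ is unbiased and
\[
\Var(\hat\xi)\leq\big(1+\mathcal{O}(M^{-1/2})\big)\,\frac{\theta^2}{8M}.
\]
No algorithm of $\Cl_M$, biased or not, has quadratic error at most $v\theta^2$ for all $\theta$ with $v<1/(8M+4)$.
\end{enumerate}
As written, \MG\ stores up to $2M$ endpoints. A variant reaches the same constant $1/8$ with $M$ hashed values and $\mathcal{O}(M^{2/3})$ other numbers. For a given large number of stored values, this divides the variance of \cite{CG} by eight, and that of \cite{Co,Ti} by four. Dependence on the order of the words is needed: if the free set depends only on the set of values read, the lower bound becomes $1/(4M+4)$.

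Our second result concerns precision, and assumes nothing about repetitions or intervals. Suppose that the algorithm sees only a label of $s\geq2$ bits for each hashed value, computed by a rule that it chooses from the past. If it is unbiased on all sequences, its variance on a sequence without repetitions is at least $\binom{\theta}{2}/(2^s-1)$. The value $\binom{\theta}{2}/(2^s-2)$ can be attained on all sequences. Allowing bias does not improve the worst case to first order as $s\to\infty$ (Theorem \ref{Th:Prec}).

\medskip
\noindent{\bf Structure of the paper.} Section \ref{Sec:Int} shows that the free set can be kept at length about $4M/\theta$, and not more. It also contains the simulation argument, and a bound on the quadratic error in terms of this length. Section \ref{Sec:Opt} deduces the main theorem and treats the case of one interval. Section \ref{Sec:Prec} deals with labels of $s$ bits.

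\section{The best estimation with $M$ intervals}\label{Sec:Int}

\subsection{The length of the free set}

Throughout Sections \ref{Sec:Int} and \ref{Sec:Opt}, algorithms are insensitive to repetitions. We may therefore assume that they read independent uniform variables $X_1,X_2,\dots,X_\theta$. Let $W_t$ be the free set after $t$ values, and $w_t$ its Lebesgue measure. We have
\begin{equation}\label{Eq:Nested}
W_{t+1}\subset W_t\setminus\{X_{t+1}\}.
\end{equation}
Indeed, if $x\notin W_t$, inserting $x$ just before $X_{t+1}$ does not change the state reached. In this longer sequence both $x$ and $X_{t+1}$ have been read, so neither lies in $W_{t+1}$.

\begin{prop}[see \cite{Co,Ti,PWY}]\label{Prop:Mart}
Assume that $w_t>0$ almost surely for all $t$. The martingale estimator $\sum_{t=0}^{\theta-1}\ind_{\{X_{t+1}\in W_t\}}/w_t$ has mean $\theta$ and variance
\[
\sum_{t=0}^{\theta-1}\big(\E[1/w_t]-1\big).
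\]
\end{prop}
\begin{proof}
Given the past, the term of index $t$ has mean $1$ and variance $1/w_t-1$.
\end{proof}

For nested sets that avoid a random sample and belong to a class of VC-dimension $d$, Hanneke \cite{Ha} proved that the expected measure is $\mathcal{O}(d/t)$. For unions of intervals we need the exact constant.

\begin{prop}\label{Prop:Area}
For every algorithm of $\Cl_M$ and every $t\geq0$,
\[
\E[w_t]\leq\frac{4M}{t+2}.
\]
\end{prop}
\begin{proof}
Let $\ell_1,\ell_2,\dots$ be the lengths of the connected components of $W_t$. For $0<c\leq1$, set
\[
V_t(c)=\sum_i(\ell_i-c)_+=\mathrm{Leb}\{u:\ [u,u+c]\subset W_t\}.
\]
By \eqref{Eq:Nested}, a segment contained in $W_{t+1}$ is contained in $W_t$ and avoids $X_{t+1}$. The second expression therefore gives
\[
\E[V_{t+1}(c)]\leq(1-c)\,\E[V_t(c)].
\]
The first expression shows that $V_t$ is $M$-Lipschitz, and that $w_t\leq V_t(c)+Mc$.

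Take $c_t=2/(t+2)$ and $v_t=\E[V_t(c_t)]$. Then $v_0=0$, and
\[
v_{t+1}\leq(1-c_t)v_t+M(c_t-c_{t+1})=\frac{t}{t+2}\,v_t+\frac{2M}{(t+2)(t+3)}.
\]
Since $t(t+3)+(t+2)\leq(t+2)^2$, induction gives $v_t\leq2M/(t+2)$. Finally $\E[w_t]\leq v_t+Mc_t\leq4M/(t+2)$.
\end{proof}

To attain this bound we introduce an algorithm \PR, which is easier to analyse than \MG. It deletes a newly created piece when its length is below a threshold $c$. Suppose that there are $M$ intervals, all longer than $c$, with total length $w$. An admitted value then changes their number by $1-2Mc/w$ on average. This suggests the choice $c=w/(2M)$.

To save memory we also round the lengths. Fix $M\geq3$ and $\delta\in\{0\}\cup\{2^{-b}:b=1,2,\dots\}$. For a total length $w$, put $z=w/(2M)$ and
\[
\eta=\delta\,2^{\lfloor\log_2z\rfloor},\qquad c=\eta\lfloor z/\eta\rfloor.
\]
For $\delta=0$, put $\eta=0$ and $c=z$. When $\delta=2^{-b}$, the number $c$ is $z$ truncated to $b+1$ significant binary digits. In all cases $c$ and $\eta$ are nondecreasing functions of $w$, and
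\begin{equation}\label{Eq:Round}
(1-\delta)z\leq c\leq z,\qquad \delta z/2\leq\eta\leq\delta z.
\end{equation}

\begin{algorithme}
Set List $=\{(0,1)\}$ and $\xi=0$.\\
For j=1 to n\\
\hspace*{5mm}If $x=h(y_j)$ lies in an interval of List, then\\
\hspace*{10mm}compute $w$, $c$, $\eta$ from List, and add $1/w$ to $\xi$;\\
\hspace*{10mm}split this interval at $x$ into two open pieces;\\
\hspace*{10mm}delete each of the two pieces that is shorter than $c$;\\
\hspace*{10mm}if $\delta>0$, round the length of each surviving piece down\\
\hspace*{15mm}to a multiple of $\eta$, keeping its left endpoint;\\
\hspace*{10mm}if List has $M+1$ intervals, delete the shortest one.\\
next j\\
Return $\xi$.
\end{algorithme}

\begin{prop}\label{Prop:Prune}
For $M\geq3$, the algorithm \PR\ belongs to $\Cl_M$ and satisfies, for all $t\geq0$, $w_t>0$ and
\[
\E[1/w_t]\leq1+\beta_{M,\delta}\,t,\qquad\text{where}\quad
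\beta_{M,\delta}=\frac{1+3M^{-1/2}+8\delta}{4M-2\sqrt M-8}.
\]
\end{prop}
This is proved in Section \ref{Sec:Proof}.

\subsection{Blackwell comparison and Bayes risk}

The lengths held by \MG\ form a branching system in which only the $M$ fittest individuals survive. Monotone couplings are a classical tool for such systems (see \cite{BG}; other interval splittings with choice are studied in \cite{MP}). Here a competing algorithm may cut one interval into several, so its sorted lengths need not be dominated term by term. We pack its intervals into those of \MG\ instead.

\begin{prop}\label{Prop:Sim}
Let $\Alg\in\Cl_M$. Alongside \MG\ one can construct a process $(\tilde\sigma_t)_{t\geq0}$ such that:
\begin{enumerate}
\item $(\tilde\sigma_t)$ has the law of the sequence of states of $\Alg$;
\item $\tilde\sigma_t$ is a function, not depending on $t$, of the history of \MG\ at time $t$ and of $\tilde\sigma_0$, and $\tilde\sigma_0$ is independent of the $X_i$;
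\item at each time $t$, the measure of $W(\tilde\sigma_t)$ is at most that of the free set of \MG.
\end{enumerate}
\end{prop}
\begin{proof}
Let $G_t$ be the free set of \MG. Its connected components are the open intervals of the list. Let $U_t$ be the interior of $W(\tilde\sigma_t)$. It has at most $M$ components and differs from $W(\tilde\sigma_t)$ by finitely many points. We maintain an injection $\iota_t:U_t\to G_t$ which is a translation on each component of $U_t$. Its existence implies the third assertion.

Draw $\tilde\sigma_0$ as an initial state of $\Alg$, and let $\iota_0$ be the inclusion in $(0,1)$. If $X_{t+1}=\iota_t(x)$ for some $x\in U_t$, put $\tilde\sigma_{t+1}=\Phi(\tilde\sigma_t,x)$. Otherwise put $\tilde\sigma_{t+1}=\tilde\sigma_t$. In both cases, by \eqref{Eq:Nested}, the restriction of $\iota_t$ maps $U_{t+1}$ into $G_t\setminus\{X_{t+1}\}$. It is a translation on each component of $U_{t+1}$.

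If \MG\ deletes no interval meeting $\iota_t(U_{t+1})$, let $\iota_{t+1}$ be this restriction. Otherwise, $G_t\setminus\{X_{t+1}\}$ has $M+1$ components, and the deleted one, $I$, is the shortest. At most $M$ components meet $\iota_t(U_{t+1})$, so some component $I'\neq I$ does not. Since $I'$ is at least as long as $I$, we can translate the contents of $I$ into $I'$. This defines $\iota_{t+1}$.

Neither $\tilde\sigma_t$ nor $\iota_t$ changes unless \MG\ admits $X_{t+1}$, which gives the second assertion. Since $\iota_t$ preserves measure, given the past, the event $X_{t+1}\in\iota_t(U_t)$ has probability $\mathrm{Leb}(U_t)$, and on this event $x$ is uniform on $U_t$. This is the transition of $\Alg$ when it reads a new uniform value, which gives the first assertion.
\end{proof}

We now turn a bound on the free set into a bound for arbitrary estimators. Write $R(\theta)=\E[(\xi-\theta)^2]$ for the quadratic error of the output $\xi$ on $\theta$ distinct words.

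\begin{prop}\label{Prop:Bayes}
Consider an algorithm that is insensitive to repetitions, with $R(\theta)<\infty$ for all $\theta\geq0$. If $\kappa>0$ and $\E[w_t]\leq\kappa/t$ for all $t\geq1$, then
\[
\limsup_{\theta\to\infty}\frac{R(\theta)}{\theta^2}\geq\frac1{2\kappa+4}.
\]
\end{prop}
\begin{proof}
Fix $0<p<1$ and put $\rho=1-p$. We run the algorithm in rounds $t=0,1,\dots$. In round $t$ we stop with probability $p$, independently of everything else, and otherwise we read $X_{t+1}$. The number $\Theta$ of values read satisfies $\PP(\Theta\geq t)=\rho^t$.

Call a round \emph{idle} if a value is read and not admitted. When the free set has measure $w$, this has probability $r(w)=\rho(1-w)$. Group the rounds into phases $0,1,\dots,J$. Phase $j$ consists of $N_j$ idle rounds, followed by an admission if $j<J$, and by the stop if $j=J$. The state is constant during phase $j$; let $r_j$ be the corresponding value of $r$.

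Given the state at the start of a phase, its number of idle rounds is geometric and independent of the outcome of its last round. The next state depends only on the current state and on this outcome. Let $\mathcal H$ be generated by the initial state and the final history. It follows that, given $\mathcal H$, the variables $N_0,\dots,N_J$ are independent and geometric, with
\[
\E[N_j+1\mid\mathcal H]=\frac1{1-r_j},\qquad
\Var(N_j\mid\mathcal H)=\frac{r_j}{(1-r_j)^2}.
\]
The output is $\mathcal H$-measurable, and $\Theta=J+\sum_jN_j$. Hence
\begin{align*}
\E[R(\Theta)]\geq\E[\Var(\Theta\mid\mathcal H)]
&=\E\Big[\sum_{j=0}^J(N_j+1)\frac{r_j}{1-r_j}\Big]
=\E\Big[\sum_{t=0}^{\Theta}\frac{r(w_t)}{1-r(w_t)}\Big]\\
&=\sum_{t\geq0}\rho^t\,\E\Big[\frac1{p+\rho w_t}-1\Big]
\ \geq\ \sum_{t\geq1}\rho^t\frac{t}{pt+\kappa}-\frac1p,
\end{align*}
by Jensen's inequality. Multiplying by $p^2$ gives a Riemann sum, so
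\[
\liminf_{p\to0}\ p^2\,\E[R(\Theta)]\geq\int_0^\infty\frac{xe^{-x}}{x+\kappa}\,dx\geq\frac1{\kappa+2}.
\]
The last step is Jensen's inequality for the density $xe^{-x}$, whose mean is $2$.

If $v>\limsup R(\theta)/\theta^2$, there is a constant $C$ such that $R(\theta)\leq C+v\theta^2$ for all $\theta$. As $p^2\E[\Theta^2]\to2$, we obtain $2v\geq1/(\kappa+2)$.
\end{proof}

\subsection{Proof of Proposition \ref{Prop:Prune}}\label{Sec:Proof}

The list of \PR\ has at most $M$ intervals. Their union only shrinks, and contains no value already read. So \PR\ belongs to $\Cl_M$.

Every interval of the list has length at least the current threshold $c$. This is true at the start. A piece of length at least $c$ keeps this property when rounded, because $c$ is a multiple of $\eta$. Afterwards $c$ can only decrease.

Fix a state with $N$ intervals and total length $w>0$, and put $D=M-N\geq0$. Write $\PP^*$ and $\E^*$ for probability and expectation given that the next value is admitted. That value is then uniform on the free set. Let $w^+=(1-\lambda)w$ and $D^+$ be the values of $w$ and $D$ after the update. Let $\zeta+1\in\{0,1,2\}$ be the number of new pieces of length at least $c$. The final deletion takes place on the event
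\[
F=\{D=0,\ \zeta=1\},\qquad\text{so that}\quad D^+=D-\zeta+\ind_F.
\]

\emph{Loss of length.} Since all intervals have length at least $c$, the left piece is shorter than $c$ with probability $Nc/w$, and so is the right piece. By \eqref{Eq:Round},
\begin{equation}\label{Eq:Zeta}
\E^*[\zeta]=1-\frac{2Nc}{w}\leq\frac DM+\delta.
\end{equation}
The expected length of the short pieces deleted is
\[
\frac{2N}{w}\int_0^cu\,du=\frac{Nc^2}{w}\leq\frac{w}{4M}.
\]
Rounding removes at most $2\eta\leq\delta w/M$, and the final deletion at most $w/M$. Therefore
\begin{equation}\label{Eq:Loss}
\E^*[\lambda]\leq\frac1M\Big(\frac14+\delta+\PP^*(F)\Big).
\end{equation}
If some piece is short, the length lost is at most $\max(2c,c+\eta)\leq w/M$. Otherwise it is at most $2\eta+w/M$. Thus $\lambda\leq2/M<1$ in all cases, and $w^+>0$.

\emph{Control of the event $F$.} Set
\[
\varphi(u)=\frac{(\sqrt M-u)_+^2}{2\sqrt M},\qquad u\in\mathbb{R}.
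\]
The derivative $\varphi'(u)=-(1-u/\sqrt M)_+$ is $M^{-1/2}$-Lipschitz, and $\varphi(-1)-\varphi(0)\geq1$. Hence
\[
\varphi(D^+)\leq\varphi(D-\zeta)-\ind_F
\leq\varphi(D)+\Big(1-\frac D{\sqrt M}\Big)_+\zeta+\frac1{2\sqrt M}-\ind_F.
\]
We have $(1-D/\sqrt M)_+\,D/M\leq1/(4\sqrt M)$, so \eqref{Eq:Zeta} gives
\begin{equation}\label{Eq:Phi}
\E^*[\varphi(D^+)]-\varphi(D)\leq\frac3{4\sqrt M}+\delta-\PP^*(F).
\end{equation}

\emph{A Lyapunov function.} We combine \eqref{Eq:Loss} and \eqref{Eq:Phi} so that $\PP^*(F)$ cancels. Put
\[
A=\Big(1-\frac2M-\frac1{2\sqrt M}\Big)^{-1}>0,\qquad
g(D)=1+\frac AM\varphi(D),\qquad \Psi=\frac{g(D)}{w}.
\]
For $D\geq0$ we have $1\leq g(D)\leq1+A/(2\sqrt M)=A(1-2/M)$. Since $\lambda\leq2/M$,
\[
\frac{g(D^+)}{1-\lambda}=g(D^+)+\frac{g(D^+)\,\lambda}{1-\lambda}\leq g(D^+)+A\lambda.
\]
A new value is admitted with probability $w$. The expected increase of $\Psi$ when it is read is therefore
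\begin{align*}
w\,\E^*\Big[\frac{g(D^+)}{(1-\lambda)w}-\frac{g(D)}w\Big]
&\leq\frac AM\,\E^*[\varphi(D^+)-\varphi(D)]+A\,\E^*[\lambda]\\
&\leq\frac AM\Big(\frac14+\frac3{4\sqrt M}+2\delta\Big)=\beta_{M,\delta}.
\end{align*}
At the start $w=1$ and $D=M-1\geq\sqrt M$, so $\Psi_0=1$. We conclude that $\E[1/w_t]\leq\E[\Psi_t]\leq1+\beta_{M,\delta}\,t$.\qed

\section{Optimality of \MG}\label{Sec:Opt}

We can now answer Problem \ref{Prob}.

\begin{theo}[Optimality of \MG]\label{Th:Main}
Let $M\geq1$, and let $\hat\xi$ be the output of \MG.
\begin{enumerate}
\item For every $\Alg\in\Cl_M$, there is a randomized function of the history of \MG\ which, for every $\theta$, has the same law as the output of $\Alg$.
\item For every $\theta$, the estimator $\hat\xi$ is unbiased, and it has the least variance among the martingale estimators of algorithms of $\Cl_M$ whose free sets have positive length. If $M\geq3$,
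\[
\Var(\hat\xi)\leq\frac{1+3M^{-1/2}}{8M-4\sqrt M-16}\ \theta(\theta-1).
\]
\item Every algorithm of $\Cl_M$ with finite quadratic errors $R(\theta)$, biased or not, satisfies
\[
\limsup_{\theta\to\infty}\frac{R(\theta)}{\theta^2}\geq\frac1{8M+4}.
\]
\item For $M\geq3$, there is an unbiased algorithm of $\Cl_M$ that stores at most $M$ hashed values, $\mathcal{O}(M^{2/3})$ integers of $\mathcal{O}(\log M)$ bits, one exponent and the running estimate. Its variance is at most $(1+\mathcal{O}(M^{-1/3}))\,\theta^2/(8M)$, uniformly in $\theta$.
\end{enumerate}
\end{theo}
\begin{proof}
For the first assertion, apply the output function of $\Alg$ to the state $\tilde\sigma_\theta$ of Proposition \ref{Prop:Sim}.

The same proposition shows that \MG\ minimizes $\E[1/w_t]$ over $\Cl_M$, for each $t$. Its free set always has positive length. Proposition \ref{Prop:Mart} then gives unbiasedness and the comparison of variances. Comparing with \PR\ for $\delta=0$, we get $\Var(\hat\xi)\leq\beta_{M,0}\,\theta(\theta-1)/2$, which is the stated bound.

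The third assertion follows from Propositions \ref{Prop:Area} and \ref{Prop:Bayes}, with $\kappa=4M$.

For the last one, use \PR\ with $\delta=2^{-b}$ and $b=\lceil\frac13\log_2M\rceil$. Its variance is at most $\beta_{M,\delta}\,\theta(\theta-1)/2$, which has the required form. Each left endpoint is $0$ or a hashed value. Since $\eta$ is a power of $2$ that never increases, all lengths are positive multiples of the current $\eta$. By \eqref{Eq:Round}, their sum is at most $(4M/\delta)\eta$. If there are $r$ different lengths, then $r(r+1)/2\leq4M/\delta$, so $r=\mathcal{O}(M^{2/3})$. It suffices to store the left endpoints grouped by length, the size of each group, its length divided by $\eta$, the exponent of $\eta$, and $\xi$.
\end{proof}

The free set of \MG\ depends on the order of the words. This is worth a factor of two at least. The proof uses the leave-one-out argument familiar for intersection-closed classes \cite{HSW}.

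\begin{coro}
Consider an algorithm of $\Cl_M$ with finite quadratic errors. Assume that, for each initial state, its free set depends only on the set of values read. Then, even if its output uses the whole history,
\[
\limsup_{\theta\to\infty}\frac{R(\theta)}{\theta^2}\geq\frac1{4M+4}.
\]
\end{coro}
\begin{proof}
Write $W(B)$ for the free set after reading the set $B$. By \eqref{Eq:Nested}, it decreases when $B$ grows. Take $B=\{X_1,\dots,X_{t+1}\}$, and call $x\in B$ \emph{essential} if $x\in W(B\setminus\{x\})$.

Suppose that $x_1<\dots<x_{2M+1}$ are essential. Then $W(B\setminus\{x_1,x_3,\dots,x_{2M+1}\})$ contains the $x_i$ of odd index and none of those of even index. It thus has at least $M+1$ components, which is impossible. By exchangeability,
\[
\E[w_t]=\PP(X_{t+1}\text{ is essential})\leq\frac{2M}{t+1}.
\]
Proposition \ref{Prop:Bayes} applies with $\kappa=2M$.
\end{proof}

The order $1/(4M)$ is what earlier methods give in $\Cl_M$. Indeed, reflecting every other part in \MC\ with $k=1$ and $m=2M$ joins its free intervals in pairs, and one can then use the martingale estimator.

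\begin{rem}
Theorem \ref{Th:Main} is also a sharp trade-off between time and accuracy. Suppose that admission is decided by at most $d$ two-way comparisons of the hashed value with thresholds. The decision tree has at most $2^d$ leaves, each an interval, so the free set has at most $2^{d-1}$ components. For \MG\ with $M=2^{d-1}-1$, $d$ comparisons suffice. Among algorithms insensitive to repetitions, the best worst-case relative quadratic error with $d$ comparisons is thus equivalent to $2^{-d-2}$ as $d\to\infty$.
\end{rem}

\begin{rem}
Our lower bound counts intervals. One may instead require that all endpoints in $(0,1)$ be among $M$ stored hashed values. Such algorithms belong to $\Cl_{M+1}$, and include \MG\ with $\lfloor M/2\rfloor$ intervals. For this narrower class we only locate the optimum between $(1-o(1))/(8M)$ and $(1+o(1))/(4M)$.
\end{rem}

\subsection{The case $M=1$}

With one interval, \MG\ keeps the longer side of each cut, and its variance can be computed exactly. We combine this with the stochastic averaging of \cite{FM}. Cut $(0,1)$ into $m$ equal parts, run \MG\ with $k$ intervals on each part rescaled to length $1$, and let $\hat\xi_{k,m}$ be the sum of the $m$ outputs. This algorithm belongs to $\Cl_{km}$. Once the part is located, the work per word depends on $k$ only.

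\begin{theo}
The estimator $\hat\xi_{k,m}$ is unbiased. For all $\theta$ and $m$,
\[
\Var(\hat\xi_{1,m})=\Big(\ln2-\frac12\Big)\frac{\theta(\theta-1)}m,
\qquad
\Var(\hat\xi_{k,m})\leq\beta_{k,0}\,\frac{\theta(\theta-1)}{2m}\quad(k\geq3).
\]
\end{theo}
\begin{proof}
First let $m=k=1$. An admission multiplies $w$ by $\max(U,1-U)$, with $U$ uniform, and $\E[1/\max(U,1-U)]=2\ln2$. Since a new value is admitted with probability $w_t$, we get $\E[1/w_t]=1+(2\ln2-1)t$. Proposition \ref{Prop:Mart} gives the formula. The case $m=1$, $k\geq3$ is contained in Theorem \ref{Th:Main}.

For general $m$, let $\theta_i$ be the number of values in the $i$-th part. Given the $\theta_i$, the $m$ outputs are independent and their sum has mean $\theta$. The variance is therefore the expected sum of the conditional variances. It remains to use $\sum_i\E[\theta_i(\theta_i-1)]=\theta(\theta-1)/m$.
\end{proof}

Two comparisons per word thus already give the constant $\ln2-\frac12\approx0.193$ per interval, against $1/2$ for \MC\ with the martingale estimator. A fixed large $k$ comes as close as desired to the optimal $1/8$.

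\section{The best estimation with precision $s$}\label{Sec:Prec}

We now make no assumption on repetitions or on the free set. Put $K=2^s$. An algorithm has \emph{precision $s$} if, before the $j$-th word, it chooses a measurable map $q_j:(0,1)\to\{1,\dots,K\}$, and then observes only the label $q_j(h(y_j))$. The map may depend on $n$, on a random seed and on all previous labels. The output is any function of the seed and the labels.

This is the sequentially interactive model of distributed inference. Acharya, Canonne, Liu, Sun and Tyagi \cite{ACLST} determine orders of sample complexities in that model through the trace and the operator norm of a channel. The same two quantities appear below. We compare a sequence without repetitions to a sequence with exactly one.

\begin{prop}\label{Prop:Chi}
Consider a deterministic algorithm of precision $s$ reading $X_1,\dots,X_n$, with $n\geq2$. Let $P$ be the law of the labels when the $X_j$ are independent and uniform. Let $Q$ be their law when a pair $i<j$ is chosen uniformly and $X_j$ is replaced by $X_i$. Then $Q$ has a density $L$ with respect to $P$, and
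\[
\E_P[(L-1)^2]\leq(K-1)\Big/\binom n2.
\]
\end{prop}
\begin{proof}
The inputs that produce a given sequence of labels form a product $A_1\times\dots\times A_n$, where $A_j$ is a level set of $q_j$. Writing $|\cdot|$ for Lebesgue measure, this sequence has probability $\prod_l|A_l|$ under $P$. When $X_j$ is replaced by $X_i$, it has probability $|A_i\cap A_j|\prod_{l\neq i,j}|A_l|$, which vanishes whenever the former does.

In $L^2(0,1)$, set $g_j=\ind_{A_j}/|A_j|-1$ and $S_j=g_1+\dots+g_j$. These functions have integral zero. The ratio of the two probabilities is $1+\langle g_i,g_j\rangle$, so
\[
L-1=\binom n2^{-1}\sum_{j=2}^n\langle S_{j-1},g_j\rangle.
\]
Under $P$, given the previous labels, $A_j$ equals a level set $B$ of $q_j$ with probability $|B|$. Denote this conditional expectation by $\E_j$. Summing over the level sets of positive measure, we have $\E_j[g_j]=0$ and, for $u$ of integral zero,
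\[
\E_j\|g_j\|^2=\sum_B(1-|B|)\leq K-1,\qquad
\E_j\langle u,g_j\rangle^2=\sum_B\frac1{|B|}\Big(\int_Bu\Big)^2\leq\|u\|^2.
\]
Thus $(S_j)$ is a martingale with $\E_P\|S_j\|^2\leq j(K-1)$. The terms $\langle S_{j-1},g_j\rangle$ are martingale differences, with second moments at most $(j-1)(K-1)$. These bounds add up to $\binom n2(K-1)$.
\end{proof}

For unbiased algorithms, the argument of Chapman and Robbins \cite{CR} now applies. For the others we add repetitions one at a time, conditioning on those already present. A similar shift of the parameter is used for correlations in \cite{HLPS}. The matching algorithm is a Morris counter made insensitive to repetitions, in the spirit of \cite{CCSN}.

\begin{theo}\label{Th:Prec}
Let $s\geq2$ and $K=2^s$.
\begin{enumerate}
\item If an algorithm of precision $s$ is unbiased on all sequences, its variance on a sequence of $\theta\geq2$ words without repetitions is at least $\binom\theta2/(K-1)$.
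\item If an algorithm of precision $s$, biased or not, has quadratic error at most $v\theta^2$ on all nonempty sequences, then
\[
v\geq\big(2+(2K-2)^{1/4}\big)^{-4}.
\]
\item Some algorithm of precision $s$, with unbounded memory, is unbiased and has variance $\binom\theta2/(K-2)$ on every sequence.
\end{enumerate}
In particular, the best worst-case relative quadratic error is equivalent to $2^{-s-1}$ as $s\to\infty$.
\end{theo}
\begin{proof}
For the first assertion, apply Proposition \ref{Prop:Chi} with $n=\theta$, conditionally on the seed. We may assume that the variance is finite. The output $\xi$ has mean $\theta$ under $P$ and $\theta-1$ under $Q$. By the Cauchy--Schwarz inequality,
\[
1=\E_P[(\xi-\theta)(L-1)]^2\leq\Var_P(\xi)\,(K-1)\Big/\binom\theta2.
\]

For the second, fix $n$. Choose $D$ disjoint pairs of positions uniformly at random. Put equal words at the two positions of each pair, with no other repetition, so that $\theta=n-D$. Let $\mu_D$ be the mean output. The quadratic error is at most $vn^2$, so
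\begin{equation}\label{Eq:Bias}
|\mu_D-(n-D)|\leq n\sqrt v.
\end{equation}
The model with $D+1$ pairs is obtained by adding a uniform pair among the $n-2D$ unpaired positions. Condition on the seed, on the first $D$ pairs and on their hashed values. What remains is a deterministic algorithm of precision $s$ reading $n-2D$ values. Let $L$ be the conditional density given by Proposition \ref{Prop:Chi}, and put $\gamma=(2K-2)^{1/4}$. With expectation taken in the model with $D$ pairs,
\[
|\mu_{D+1}-\mu_D|=\big|\E[(\xi-(n-D))(L-1)]\big|\leq n\sqrt v\ \frac{\gamma^2}{n-2D-1}.
\]
Take $0<\alpha<1/2$ and $d=\lfloor\alpha n\rfloor$. Summing over $D<d$ and using \eqref{Eq:Bias} at both ends, we get
\[
d-2n\sqrt v\leq d\,n\sqrt v\ \frac{\gamma^2}{n-2d}.
\]
Letting $n\to\infty$ gives
\[
1\leq\sqrt v\,\Big(\frac2\alpha+\frac{\gamma^2}{1-2\alpha}\Big).
\]
For $\alpha=1/(2+\gamma)$ the bracket equals $(2+\gamma)^2$, which proves the bound.

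For the third assertion, maintain a free set $W$, initially $(0,1)$. Divide $W$, from left to right, into $K-1$ parts of equal measure. Give them the labels $1,\dots,K-1$, and give the label $K$ to the complement. When a label other than $K$ is observed, add $1/|W|$ to the estimate, remove that part from $W$, and divide the rest again. This algorithm is insensitive to repetitions, and each admission multiplies $w$ by $(K-2)/(K-1)$. Hence $\E[1/w_t]=1+t/(K-2)$, and Proposition \ref{Prop:Mart} gives the mean and the variance.
\end{proof}

\end{document}
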